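\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\llr}{\mathrm{LLR}}
\newcommand{\one}{\mathbf{1}}

\title{Relaxed Aggregation and Pure Privacy from Small Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheu and Yan showed that shuffled bits can implement a \emph{relaxed aggregator}: it adds $n$ values modulo $m$, fails with probability $q$, and leaks $\eps$ in log-likelihood ratio. Each of their users sends $\tilde O(mn/\eps)$ messages. We ask what each further letter in the message alphabet is worth. With $D+1$ letters, for any fixed $D$ and polynomially bounded $m$, the optimal symmetric construction sends
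$\Theta\big(m^{1/D}\sqrt{\log(n/\eps)\log(n/\eps q)}\big)$
messages per user. Counting under pure differential privacy follows a different law. For a constant privacy parameter, it takes $\Theta(\log n)$ messages with two letters, $\Theta(\log^{2/3}n)$ with three, $\Theta(\log^{4/7}n)$ with four, and $\Theta\big((\log n)^{2^{D-1}/(2^D-1)}\big)$ with $D+1$. We also find the dependence on the privacy parameter, up to a factor logarithmic in that parameter.
\end{abstract}

\section{Introduction}

In the shuffle model \cite{BEM17,CSU19}, users randomize their data into messages and an intermediary hides who sent which. Much of the model's accuracy comes from one reduction: a shuffler can imitate an \emph{aggregator}, which reveals only the modular sum of its inputs \cite{IKOS06,BBGN19a}. The classical imitation is close in statistical distance, so it yields approximate differential privacy.

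To obtain pure differential privacy, Cheu and Yan \cite{CY21} introduced the $(\eps,q)$-relaxed aggregator. It may return the wrong sum with probability $q$, and each of its outputs must have the same probability, within a factor $e^{\eps}$, as in a simulation that knows only the sum. They built one from a shuffler and proved that $\eps=0$ is unattainable.

Both results work with one-bit messages. This loses nothing as far as feasibility goes, because Cheu and Yan also show that bits can simulate any finite alphabet. But that simulation multiplies the number of messages by a power of $n$, so it says little about cost. We therefore ask:

\begin{quote}
How many messages does each additional letter of the alphabet save, when security or privacy is measured by likelihood ratios?
\end{quote}

\paragraph{Our Contributions.}
We answer this for every fixed alphabet size $D+1$. All message counts are per user and in the worst case.

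For the relaxed aggregator (Section \ref{sec:agg}), the optimal number of messages is
\begin{equation}\label{eq:law}
\Theta\left(m^{1/D}\sqrt{\log\frac n\eps\cdot\log\frac{n}{\eps q}}\right).
\end{equation}
Here all users run the same randomizer, $q\le1/16$, $n/\eps$ exceeds a constant, and $m$ is at most polynomial in $n/\eps q$. The alphabet thus affects only the dependence on the modulus. The two relaxations also have different prices: leakage $2^{-\kappa}$ takes on the order of $\kappa$ messages, while failure probability $2^{-\kappa}$ takes on the order of $\sqrt\kappa$.

For counting under $\eps$-differential privacy (Section \ref{sec:count}), the alphabet changes the power of the logarithm. When $\eps$ is constant, the optimal number of messages is
\begin{equation}\label{eq:law2}
\Theta\left((\log n)^{2^{D-1}/(2^D-1)}\right).
\end{equation}
Our protocol has the optimal error $O(1/\eps)$ and stays private when half the users are corrupt. Our lower bound allows error $n^{1/2-\Omega(1)}$, assumes no corruptions, and lets every user run a different randomizer. The two bounds stay within a factor $O(\log(e/\eps))$ of each other for all $\eps\ge n^{-c}$, where $c>0$ is a constant.

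One randomizer gives both upper bounds. It mixes a narrow Gaussian on a lattice coset with a wide Gaussian that ignores the input. Both lower bounds begin by exponentially tilting a user's distribution until it is concentrated.

\subsection{Prior Work}

Table \ref{tab:results} compares our bounds with the closest earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
Problem & Source & Letters & Messages per user\\ \hline
Relaxed & \cite{CY21} & $2$ & $\tilde O(mn/\eps)$\\
aggregation & \cite{CY21} & any & impossible for $\eps=0$\\
 & Thms. \ref{thm:agg-up}, \ref{thm:agg-low} & $D+1$ & $\Theta\big(m^{1/D}\sqrt{\log(n/\eps)\log(n/\eps q)}\big)$\\ \hline
Pure DP & \cite{GGK20} & $2$ & $O(\log n)$\\
counting & \cite{GKM23} & $3$ & $O(\log n)$ in expectation\\
(constant $\eps$) & \cite{GGK20} & $D+1$ & $\Omega(\sqrt{\log n})$\\
 & Cor. \ref{cor:count} & $D+1$ & $\Theta\big((\log n)^{2^{D-1}/(2^D-1)}\big)$\\ \hline
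\end{tabular}
\caption{Message complexity for fixed $D$. If the number of messages may vary, silence counts as a letter.}
\label{tab:results}
\end{table}

Under statistical security, Balle, Bell, Gasc\'on, and Nissim \cite{BBGN19b} and Ghazi, Manurangsi, Pagh, and Velingker \cite{GMPV20} showed that aggregation needs fewer messages as users are added. Their alphabet has $m$ letters. Cheu and Yan asked whether their own construction could be made more efficient, and \eqref{eq:law} says by how much for each fixed alphabet. The dependence on $n/\eps$ can be made logarithmic, but the cost does grow with $n$.

Ghazi, Golowich, Kumar, Manurangsi, Pagh, and Velingker \cite{GGK20} gave the first accurate pure counting protocol in the shuffle model, with $O(\log(n)/\eps)$ one-bit messages. They also proved that $\Omega(\sqrt{\log n})$ bits are necessary. By \eqref{eq:law2}, their protocol has the optimal dependence on $n$ for two letters, and no fixed alphabet meets their lower bound. Ghazi, Kumar, and Manurangsi \cite{GKM23} reached error $O(1/\eps)$ with a varying number of one-bit messages, $O(\log(n)/\eps)$ in expectation, and asked for the same bound in the worst case. The case $D=2$ of Theorem \ref{thm:count-up} gives $O\big((\log(n)/\eps)^{2/3}\sqrt{\log(e/\eps)}\big)$ in the worst case, though with a larger constant in the error.

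We borrow several ideas. Mixing in an input-independent distribution to repair the tails comes from \cite{GGK20,CY21}. The reduction to two users comes from \cite{IKOS06,CY21}, and we use P\'olya noise as in \cite{BBGN19a}. Noise that cancels in a weighted sum appears in \cite{GKMPS21}. The fact that a wide Gaussian gives all cosets of a lattice nearly equal mass is the smoothing phenomenon of Micciancio and Regev \cite{MR07}, and the lattice in Theorem \ref{thm:agg-up} is the gadget lattice of Micciancio and Peikert \cite{MP12}. The lower bounds of \cite{GGK20,CY21} use moment generating functions, as ours do. The former work also shows that truncated discrete Gaussians can be nearly disjoint while their generating functions are close.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the $j$-th unit vector. The integer $D\ge1$ is fixed throughout, and all constants may depend on it.

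\begin{defn}
The \emph{log-likelihood-ratio distance} $\llr(\mu,\mu')$ is the least $\eps\in[0,\infty]$ such that $e^{-\eps}\mu'(E)\le\mu(E)\le e^\eps\mu'(E)$ for every event $E$.
\end{defn}

This distance satisfies the triangle inequality and does not increase under post-processing.

\subsection{Shuffling with a Fixed Alphabet}

A \emph{$(k,D)$-randomizer} maps an input to $k$ messages from $\{0,\dots,D\}$. Reading the letter $0$ as silence, this is the same as sending at most $k$ messages from $D$ letters. The \emph{histogram} of the messages is the vector $v\in\Z^D$ that counts the letters $1,\dots,D$. Note that $|v|\le k$.

Each of $n$ users runs such a randomizer with independent coins, and the shuffler permutes all the messages uniformly. Its output and the sum of the histograms can each be generated from the other. We therefore identify the output on input $\vec x$ with that sum, written $V(\vec x)$. A protocol is \emph{symmetric} if all users have the same randomizer.

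\begin{defn}[\cite{CY21}]
The randomizers form an \emph{$(\eps,q)$-relaxed aggregator modulo $m$} if there are algorithms $\mathrm{POST}$ and $\mathrm{SIM}$ such that, for all $\vec x\in\Z_m^n$,
$$\Pr\Big[\mathrm{POST}(V(\vec x))\ne\sum x_i\Big]\le q\qquad\text{and}\qquad\llr\Big(V(\vec x),\mathrm{SIM}\Big(\sum x_i\Big)\Big)\le\eps .$$
\end{defn}

A protocol is \emph{$\eps$-differentially private} if $\llr(V(\vec x),V(\vec x\,'))\le\eps$ whenever $\vec x,\vec x\,'$ differ on one user. It is \emph{$\eps$-robustly differentially private} if this holds for every honest user even when up to $n/2$ users send arbitrary fixed messages or drop out. Adding fixed messages is post-processing, so it suffices to analyze the sum of the honest histograms.

\subsection{Tilting}

Let $P$ be a distribution on histograms and let $\psi(w)=\ln\E_{X\sim P}\,e^{\langle w,X\rangle}$ be its \emph{log-MGF}, defined for $w\in\R^D$. The \emph{tilt} of $P$ by $w$ is the distribution
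\begin{equation}\label{eq:tilt}
P^w(v):=P(v)\,e^{\langle w,v\rangle-\psi(w)}\le e^{2k|w|}P(v).
\end{equation}
Its log-MGF is $u\mapsto\psi(w+u)-\psi(w)$. Log-MGFs add over independent summands, and distributions at LLR distance $\eps$ have log-MGFs within $\eps$ everywhere.

The next lemma finds a small tilt that makes $P$ subgaussian.

\begin{lem}\label{lem:tilt}
For every $\tau>0$ there are $w_0,\bar v\in\R^D$ such that $|w_0|\le k/\tau$ and, for all $w$,
$$0\le\psi(w_0+w)-\psi(w_0)-\langle\bar v,w\rangle\le\tau|w|^2/2 .$$
\end{lem}
\begin{proof}
The function $\psi$ is smooth and convex with $|\nabla\psi|\le k$. Hence $\psi(w)-\tau|w|^2/2$ has a maximizer $w_0$, and $\bar v:=\nabla\psi(w_0)=\tau w_0$ has norm at most $k$. The left inequality is convexity and the right one is maximality.
\end{proof}

\section{Creating a Relaxed Aggregator from Few Letters}\label{sec:agg}

This section proves \eqref{eq:law}. We describe the randomizer generally enough to reuse it for counting.

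\subsection{Setup and Intuition}

Give letter $j$ an integer weight $a_j$, with $a_1=1$. Let $\phi(v)=\langle a,v\rangle$, evaluated in $\Z_m$ in this section and in $\Z$ in the next. Let $\Lambda\subseteq\Z^D$ be the kernel of $\phi$. For $s>0$ and $u\in\R^D$, define
$$\rho_s(u):=e^{-|u|^2/2s},\qquad F_s(u):=\ln\sum_{b\in\Lambda}\rho_s(u+b).$$

\paragraph{An unbounded attempt.}
Suppose a user with input $y$ could send any $v\in\Z^D$, and chose one with $\phi(v)=y$ with probability proportional to $\rho_t(v)$. The analyzer recovers the sum by applying $\phi$. For two users with a given sum, the likelihood of an output depends on the individual inputs only through values of $F_{t/2}$ and $F_t$. So the scheme is secure when these functions are nearly constant. However, it needs unboundedly many messages, and after truncation the extreme outputs betray the inputs.

\paragraph{Making it bounded.}
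We add a wider Gaussian of small weight. It decays more slowly, so it hides the truncation. Given $t\ge1$, $p\in(0,1)$ and an integer $K\ge1$, let $Q=\{-K,\dots,K\}^D$ and define
\begin{center}
$R(y):=$ a vector $v\in Q$, drawn with probability proportional to $\rho_t(v)\one[\phi(v)=y]+p\,\rho_{3t}(v)$.
\end{center}
The user sends $K+v_j$ copies of each letter $j\ge1$ and pads with zeros to $k=2DK$ messages. The offset $K$ is public, so we treat $v$ itself as the histogram.

Put $W:=(12\sqrt t)^D$, so that $\sum_{v\in\Z^D}\rho_{16t}(v)\le(1+\sqrt{32\pi t})^D\le W$. For any $v\in Q$ with $\phi(v)=y$, we then have
\begin{equation}\label{eq:fail}
\Pr[\phi(R(y))\neq y]\le pW/\rho_t(v).
\end{equation}

\subsection{Rigorous Analysis}

\begin{thm}\label{thm:agg-up}
For all $m,n\ge2$ and $\eps,q\in(0,1)$, there is a symmetric $(\eps,q)$-relaxed aggregator modulo $m$ that uses a $(k,D)$-randomizer with
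$$k=O\left(m^{1/D}\sqrt{\log\frac n\eps\cdot\log\frac{mn}{\eps q}}\right).$$
\end{thm}

Call an integer $d$ \emph{$\eta$-flat} if $|F_s(u\pm de_1)-F_s(u)|\le\eta$ for all $s\in[t/2,t]$ and $\|u\|_\infty\le2K$. The main step shows that a flat amount can pass from one user to another almost unnoticed.

\begin{lem}\label{lem:transfer}
Let $\eta\in(0,1)$, let $d$ be $\eta$-flat, and suppose $K^2\ge64t\ln(W/p\eta)$. Then for all $y,y'$,
$$\llr\big(R(y)+R(y'),\ R(y+d)+R(y'-d)\big)\le8\eta .$$
\end{lem}
\begin{proof}
Let $g_y=\rho_t\one[\phi=y]$ and $h=p\rho_{3t}$, as functions on $\Z^D$. A bar denotes restriction to $Q$. Put $H=\bar h*\bar h$ and fix $z\in Q+Q$. We use the identity
\begin{equation}\label{eq:product}
\rho_{s}(v)\rho_{s'}(z-v)=\rho_{s+s'}(z)\,\rho_{ss'/(s+s')}\Big(v-\frac{s}{s+s'}z\Big).
\end{equation}

\noindent\underline{The truncation error}: Let $f$ be either $g_{y'}$ or $h$. We show that, for all $y,y'$,
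\begin{equation}\label{eq:trunc}
(g_y*f)(z)\le(\bar g_y*\bar f)(z)+\eta H(z).
\end{equation}
For $v+v'=z$, expanding the squares gives
$$|v|^2+\frac{|v'|^2}3=\frac{|z|^2}6+\frac{|v|^2+|v'|^2}8+\frac{|v|^2+|4v-v'|^2}{24}.$$
If $v$ or $v'$ lies outside $Q$, then $|v|^2+|v'|^2\ge(K^2+|v|^2)/2$. In that case,
$$g_y(v)f(v')\le\rho_t(v)\rho_{3t}(v')\le\rho_{6t}(z)\,e^{-K^2/32t}\rho_{16t}(v).$$
By the bound on $K$, these terms sum to at most $\eta p^2\rho_{6t}(z)/W$. On the other hand, $\lfloor z/2\rfloor$ and $\lceil z/2\rceil$ lie in $Q$, so \eqref{eq:product} gives $H(z)\ge p^2\rho_{6t}(z)e^{-D/12t}\ge p^2\rho_{6t}(z)/W$. This proves \eqref{eq:trunc}.

\smallskip
\noindent\underline{The untruncated terms}: For any $v$ with $\phi(v)=y$, \eqref{eq:product} gives
\begin{align*}
(g_y*g_{y'})(z)&=\one[\phi(z)=y+y']\,\rho_{2t}(z)\exp F_{t/2}(v-z/2),\\
(g_y*h)(z)&=p\,\rho_{4t}(z)\exp F_{3t/4}(v-z/4).
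\end{align*}
Replacing $(y,y')$ by $(y+d,y'-d)$ replaces $v$ by $v+de_1$. If $\bar g_y\ne0$, we may take $v\in Q$, and then flatness applies. Together with \eqref{eq:trunc}, it yields
\begin{align*}
\bar g_y*\bar g_{y'}&\le e^\eta\,(\bar g_{y+d}*\bar g_{y'-d}+\eta H),\\
\bar g_y*\bar h&\le e^\eta\,(\bar g_{y+d}*\bar h+\eta H).
\end{align*}
Both are trivial if $\bar g_y=0$. Likewise, $\bar g_{y'}*\bar h\le e^\eta(\bar g_{y'-d}*\bar h+\eta H)$.

\smallskip
\noindent\underline{Combining the terms}: Adding $H$ to the sum of these three inequalities gives
$$(\bar g_y+\bar h)*(\bar g_{y'}+\bar h)\le e^{4\eta}\,(\bar g_{y+d}+\bar h)*(\bar g_{y'-d}+\bar h).$$
Since $-d$ is also flat, the same holds with the two convolutions exchanged. Summing over $z$ shows that the normalizing constants are within a factor $e^{4\eta}$ as well.
\end{proof}

To verify flatness, we use two bounds on the slope of $F_s$. They are proved in Appendix \ref{app:slope}.

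\begin{clm}\label{clm:slope}
For all nonzero $b\in\Lambda$ and all $u$, we have $|\langle\nabla F_s(u),b\rangle|\le|b|^2/2s$. If $|b|^2\le s$, then also $|\langle\nabla F_s(u),b\rangle|\le\exp(-s/|b|^2)$.
\end{clm}

\begin{proof}[Proof of Theorem \ref{thm:agg-up}]
Let $B=\lceil m^{1/D}\rceil$ and $a_j=B^{j-1}$. Set
$$\eta=\frac{\eps}{8n},\qquad t=2DB^2\ln\frac D\eta,\qquad p=\frac q{2nW},\qquad K=\Big\lceil8\sqrt{t\ln(W/p\eta)}\Big\rceil .$$
Then $k=2DK$ has the stated size.

\smallskip
\noindent\underline{Correctness}: Every integer in $[0,m]$ equals $\langle a,v\rangle$ for a digit vector $v\in\{0,\dots,B\}^D\subseteq Q$, and such a vector has $\rho_t(v)\ge1/2$. By \eqref{eq:fail} and a union bound, applying $\phi$ to the total recovers the sum except with probability $q$.

\smallskip
\noindent\underline{Security}: Let $b_j=Be_j-e_{j+1}$ for $j<D$, and let $b_D$ be a digit vector of $m$. These vectors lie in $\Lambda$ and have $|b_j|^2\le DB^2$. They are linearly independent, since the first $D-1$ span $a^\perp$ and $\langle a,b_D\rangle=m$.

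Any two points of $\R^D$ therefore differ, modulo $\Lambda$, by a combination of the $b_j$ with coefficients in $[0,1)$. The function $F_s$ is $\Lambda$-periodic, and for $s\ge t/2$ Claim \ref{clm:slope} bounds its slope along each $b_j$ by $\eta/D$. So every integer is $\eta$-flat.

Given the sum $y$, the simulator outputs $V(y,0,\dots,0)$. We reach this input from $\vec x$ by transferring $x_2,\dots,x_n$ to user $1$, one at a time. By Lemma \ref{lem:transfer}, the total distance is at most $8\eta n=\eps$.
\end{proof}

The same transfers can be made within any set of honest users. So the construction also hides everything about their inputs except their sum, up to LLR distance $\eps$.

\subsection{A Matching Lower Bound}

\begin{thm}\label{thm:agg-low}
There is a constant $\delta_0>0$ for which the following holds. Suppose $n\ge2$ users with $(k,D)$-randomizers form an $(\eps,q)$-relaxed aggregator modulo $m\ge2$, where $\eps>0$ and $0<q\le1/16$. Let $\delta=2\eps/(n-1)$ if the protocol is symmetric, and $\delta=2\eps$ otherwise. If $\delta\le\delta_0$, then
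$$k=\Omega\left(m^{1/D}\sqrt{\log\frac1\delta\cdot\log\frac1{\delta q}}\right).$$
\end{thm}

The proof rests on an uncertainty principle, proved in Appendix \ref{app:spread}. It says that distinguishable lattice distributions with nearly equal log-MGFs must be spread out.

\begin{clm}\label{clm:spread}
There are constants $C,c>0$ such that the following holds for all sufficiently small $\delta>0$ and all $m\ge2$. Let $(\mu_x)_{x\in\Z_m}$ be finitely supported distributions on $\Z^D$ whose log-MGFs are pairwise within $2\delta$ everywhere. Suppose there are disjoint sets $A_x\subseteq\Z^D$ with $\frac1m\sum_x\mu_x(A_x)\ge3/4$. Then for every $\bar v\in\R^D$ there are $x$ and $w$ with
$$|w|\le Cm^{-1/D}\qquad\text{and}\qquad\ln\E_{X\sim\mu_x}e^{\langle w,X-\bar v\rangle}\ge c\ln(1/\delta).$$
\end{clm}

\begin{proof}[Proof of Theorem \ref{thm:agg-low}]
Let $\psi_{i,x}$ be the log-MGF of user $i$'s histogram on input $x$. Fix two sequences $x_1,\dots,x_{n-1}$ and $x'_1,\dots,x'_{n-1}$. For each $y\in\Z_m$, choose the last input of each so that both have sum $y$. The outputs are then within LLR distance $2\eps$, so
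$$\Big|\sum_{i<n}(\psi_{i,x_i}-\psi_{i,x'_i})+\psi_{n,\,y-\sum_{i<n} x_i}-\psi_{n,\,y-\sum_{i<n} x'_i}\Big|\le2\eps .$$
Averaging over $y$ cancels the last two terms. Now let the sequences differ only on user $1$ or, in the symmetric case, let both be constant. We get $|\psi_{1,x}-\psi_{1,x'}|\le\delta$ for all $x,x'$.

Let $P_x$ be the law of user $1$'s histogram on input $x$. We can decode $x$ from it with error at most $q$, by simulating the other users on input $0$ and running $\mathrm{POST}$. Fixing the best coins for this decoder gives disjoint sets $A_x$ with $\frac1m\sum_xP_x(A_x)\ge1-q$.

We apply Claim \ref{clm:spread} twice. First take $\mu_x=P_x$ and $\bar v=0$. As $|X|\le k$, we obtain
$$k=\Omega\big(m^{1/D}\ln(1/\delta)\big).$$

Next apply Lemma \ref{lem:tilt} to $P_0$ with $\tau=4k^2/\ln(1/q)$, and take $\mu_x=P_x^{w_0}$. By \eqref{eq:tilt}, the average decoding error grows to at most $qe^{2k^2/\tau}=\sqrt q\le1/4$. The log-MGFs of the $\mu_x$ are within $2\delta$ of each other, so $\ln\E_{\mu_x}e^{\langle w,X-\bar v\rangle}\le2\delta+\tau|w|^2/2$ for all $x,w$. The claim now gives $\tau=\Omega(m^{2/D}\ln(1/\delta))$, that is,
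$$k=\Omega\big(m^{1/D}\sqrt{\ln(1/\delta)\ln(1/q)}\big).$$
Adding the squares of the two bounds proves the theorem.
\end{proof}

\section{Pure DP Counting from Few Letters}\label{sec:count}

Each user now holds a bit $x_i$, and the analyzer estimates $\sum x_i$. Write $L=\ln n$ and $\ell=\ln(e/\eps)$. The message complexity is governed by
$$k_*:=\sigma_*\sqrt L,\qquad\text{where}\qquad\sigma_*:=\min_{1\le j\le D}\Big(\sqrt L\cdot\eps^{-2^{D-j}}\Big)^{\frac1{(j+1)2^{D-j}-1}} .$$
For example, $k_*=L/\eps$ when $D=1$, and $k_*=\min\{(L/\eps)^{2/3},L^{3/4}/\sqrt\eps\}$ when $D=2$. For $n\ge3$ and $\eps\le1$, we have $1\le\sigma_*\le\sqrt L/\eps$.

The formula comes from a recursion that appears in both the protocol and the lower bound.

\begin{fact}\label{fact:rec}
For $\sigma\ge1$, let $\alpha_1=1$ and $\alpha_{j+1}=\alpha_j\max(\sigma,\eps\sigma^2\alpha_j)$. Then $\eps\sigma\alpha_D\ge\sqrt L$ if and only if $\sigma\ge\sigma_*$.
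\end{fact}
\begin{proof}
The nondecreasing sequence $u_j=\eps\sigma^2\alpha_j$ satisfies $u_{j+1}=\max(\sigma u_j,u_j^2)$. It is multiplied by $\sigma$ until it reaches $\sigma$, and is squared from then on. Switching at another time cannot give more, so $u_D=\max_j(\eps\sigma^{j+1})^{2^{D-j}}$. Now solve $u_D\ge\sigma\sqrt L$ for $\sigma$.
\end{proof}

\subsection{The Protocol}

We run $R$ over $\Z$ instead of $\Z_m$. Neighboring inputs differ by one, so only $d=1$ has to be flat. This lets the lattice vectors be much longer than the width of the Gaussian. Once they are, each new letter roughly squares the largest weight.

\begin{thm}\label{thm:count-up}
For all sufficiently large $n$ and all $\eps\in[1/n,1]$, there is a symmetric, $\eps$-robustly differentially private counting protocol with mean squared error at most $17/\eps^2$. It uses a $(k,D)$-randomizer with $k=O(k_*\sqrt\ell)$.
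\end{thm}

The distribution $\mathrm{Polya}(r,\lambda)$ gives each integer $j\ge0$ the mass $\binom{j+r-1}{j}(1-\lambda)^r\lambda^j$. Its variance is $r\lambda/(1-\lambda)^2$, it is geometric for $r=1$, and $r$ adds under convolution. The protocol is as follows.
\begin{enumerate}
\item User $i$ draws independent $\xi_i,\zeta_i\sim\mathrm{Polya}(2/n,\lambda)$, where $\lambda=e^{-\eps/2}$.
\item User $i$ sends $R(y_i)$, where $y_i=x_i+\xi_i-\zeta_i$.
\item The analyzer applies $\phi$ to the total and clips the result to $[0,n]$.
\end{enumerate}
Although $y_i$ is unbounded, $R(y_i)$ is always defined and always has $2DK$ messages.

\begin{proof}[Proof of Theorem \ref{thm:count-up}]
Let $\sigma=\sigma_*$. Define the weights by $a_1=1$ and $a_{j+1}=B_ja_j$, where $B_j=\lceil\max(\sigma,\eps\sigma^2a_j)\rceil$. By induction $a_j\ge\alpha_j$, so Fact \ref{fact:rec} gives
\begin{equation}\label{eq:aD}
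a_D\ge\sqrt L/(\eps\sigma).
\end{equation}
Let $C'=8\sqrt{4D+7}$, let $C$ be a large constant, and set
$$\eta=\eps/16,\qquad t=C\sigma^2\ell,\qquad p=1/(n^5W),\qquad K=\lceil C'\sqrt{tL}\rceil .$$
Then $k=O(k_*\sqrt\ell)$. For large $n$ we have $W\le n^{2D}$ and $1/\eta\le n^2$, so $K$ meets the condition of Lemma \ref{lem:transfer}.

\smallskip
\noindent\underline{Flatness}: Fix $s\in[t/2,t]$ and $\|u\|_\infty\le3K$, and let $G=\nabla F_s(u)$. We show that $|G_1|\le\eta$, which implies that $1$ is $\eta$-flat.

For $j<D$, the vector $b_j=B_je_j-e_{j+1}$ lies in $\Lambda$, has $|b_j|^2\le2B_j^2$, and satisfies
$$\Big|\frac{G_j}{a_j}-\frac{G_{j+1}}{a_{j+1}}\Big|=\frac{|\langle G,b_j\rangle|}{a_{j+1}} .$$
If $B_j\le2\sigma$, the second bound of Claim \ref{clm:slope} makes this at most $e^{-C\ell/16}\le16\eps/C$. Otherwise $B_j\le2\eps\sigma^2a_j$, and the first bound makes it at most $2B_j/(ta_j)\le4\eps/C$. So every ratio $G_j/a_j$ is within $16D\eps/C$ of $G_1$.

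The average of these ratios with weights $a_j^2/|a|^2$ is $\langle G,a\rangle/|a|^2$. Since $a\perp\Lambda$, we have $\langle G,a\rangle=-\langle u,a\rangle/s$. By \eqref{eq:aD}, the average has magnitude at most
$$\frac{6DK}{ta_D}\le\frac{12DC'\eps}{\sqrt C}.$$
Hence $|G_1|\le\eta$ when $C$ is large enough.

\smallskip
\noindent\underline{Robust privacy}: Let users $1,\dots,n'$ be honest, with $n'\ge n/2$. Fix a value for the sum of their histograms, and let $J(y)$ be its probability when they run $R$ on $y\in\Z^{n'}$. By Lemma \ref{lem:transfer}, moving one unit between two coordinates of $y$ changes $J$ by a factor of at most $e^{\eps/2}$.

Let $\Pi$ be the joint mass function of $\xi=(\xi_1,\dots,\xi_{n'})$. It satisfies $(\xi_i+1)\Pi(\xi+e_i)=\lambda(\xi_i+2/n)\Pi(\xi)$. Summing over $i$ and using $2n'/n\ge1$ gives
$$\Pi(\xi)\le\frac1\lambda\sum_i\frac{\xi_i+1}{\|\xi\|_1+1}\,\Pi(\xi+e_i).$$
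Suppose the honest inputs satisfy $x=x'+e_1$. For every fixed $\zeta$,
\begin{align*}
\sum_\xi\Pi(\xi)J(x+\xi-\zeta)
&\le e^{\eps}\sum_\xi\sum_i\frac{\xi_i+1}{\|\xi\|_1+1}\,\Pi(\xi+e_i)\,J(x'+\xi+e_i-\zeta)\\
&=e^\eps\sum_{\xi'\ne0}\Pi(\xi')J(x'+\xi'-\zeta).
\end{align*}
The equality holds because each $\xi'\neq0$ receives total coefficient $\sum_i\xi'_i/\|\xi'\|_1=1$. Averaging over $\zeta$ gives the privacy inequality. The case $x=x'-e_1$ is the same with the roles of $\xi$ and $\zeta$ exchanged.

\smallskip
\noindent\underline{Accuracy}: Over all $n$ users, each of $\sum\xi_i$ and $\sum\zeta_i$ is distributed as a sum of two geometric variables. So, except with probability $4\lambda^{8L/\eps}=4n^{-4}$, every $|y_i|$ is at most $Y:=17L/\eps$.

For $|y|\le Y$, write $|y|=\sum v_ja_j$ in mixed radix. Then $0\le v_j\le Y/a_j$ for all $j$, and $v_j<B_j$ for $j<D$. For $j<D$, it follows that either $v_j\le2\sigma$ or $v_j^2\le2\eps\sigma^2Y=34\sigma^2L$. By \eqref{eq:aD}, $v_D\le17\sigma\sqrt L$. For large $C$ we therefore have $\pm v\in Q$ and $\rho_t(\pm v)\ge1/n$, so \eqref{eq:fail} is at most $n^{-4}$.

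Thus $\phi$ of the total equals $\sum y_i$ except with probability $n^{-3}+4n^{-4}\le n^{-2}$. Because of the clipping, the exceptional event adds at most $1$ to the mean squared error. The noise adds at most $4\lambda/(1-\lambda)^2\le16/\eps^2$.
\end{proof}

\subsection{The Lower Bound}

\begin{thm}\label{thm:count-low}
For every $\gamma\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $\eps\in[n^{-c},1]$. Suppose an $\eps$-differentially private counting protocol uses $(k,D)$-randomizers and has expected absolute error at most $n^{1/2-\gamma}$ on every input. Then $k\ge c\,k_*/\sqrt\ell$.
\end{thm}

In this subsection, constants may also depend on $\gamma$. We may assume $k\le k_*\le n^{2c}$. Call a pair $(v,x)$ \emph{heavy} for a user if, on input $x$, that user's histogram equals $v$ with probability at least $n^{-\gamma}$. We first show that accuracy forces a linear encoding like the one in our protocol. The proof is in Appendix \ref{app:affine}.

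\begin{clm}\label{clm:affine}
If $c$ is small enough and $n$ is large, there are a user and an affine function $f:\R^D\to\R$ such that $f(v)=x$ for all of that user's heavy pairs $(v,x)$.
\end{clm}

Privacy will imply that no affine function with a small gradient fits the heavy pairs, even locally. Each failed fit exposes a heavy point in a new direction, and there are only $D$ directions.

\begin{proof}[Proof of Theorem \ref{thm:count-low}]
Fix the user and the function $f$ from Claim \ref{clm:affine}. Let $P_0,P_1$ be the laws of this user's histogram, with log-MGFs $\psi_0,\psi_1$. Privacy gives $|\psi_0-\psi_1|\le\eps$, because the other users' log-MGFs cancel.

\smallskip
\noindent\underline{Localizing}: Set $\tau=16k^2/(\gamma L)$ and $T=k/\tau=\frac14\sqrt{\gamma L/\tau}$. Lemma \ref{lem:tilt}, applied to $P_0$, gives $w_0$ and $\bar v$ with $|w_0|\le T$. For $|w|\le T$, let $\nu_x^w=P_x^{w_0+w}$.

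Under $P_x$, the pair $(X,x)$ fails to be heavy with probability at most $(k+1)^Dn^{-\gamma}$. By \eqref{eq:tilt}, passing to $\nu_x^w$ multiplies this by at most $e^{4kT}=n^{\gamma/4}$. For small $c$, the result is at most $\eps/4$.

The two inequalities of Lemma \ref{lem:tilt} also give, for all $u$,
$$\ln\E_{X\sim\nu_x^w}e^{\langle u,X-\bar v\rangle}\le2\eps+\tau|w+u|^2/2\le2+\tau|w|^2+\tau|u|^2 .$$
So each coordinate of $X-\bar v$ exceeds $z$ in magnitude with probability at most $2\exp(2+\tau|w|^2-z^2/4\tau)$. Put $r(w):=C_1(\sqrt{\tau\ell}+\tau|w|)$ for a large constant $C_1$. We conclude that, for $|w|\le T$,
\begin{equation}\label{eq:local}
\Pr_{X\sim\nu_x^w}\big[(X,x)\text{ is heavy and }|X-\bar v|\le r(w)\big]\ge1-\eps/2 .
\end{equation}

\noindent\underline{Small gradients do not fit}: Let $f'$ be affine, put $w=4\eps\nabla f'$, and suppose $|w|\le T$. We claim that
\begin{equation}\label{eq:misfit}
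\text{some heavy pair }(v,x)\text{ has }|v-\bar v|\le r(w)\text{ and }f'(v)\ne x .
\end{equation}
Suppose not. Let $S_x$ be the set of $v$ with $(v,x)$ heavy and $|v-\bar v|\le r(w)$. On $S_x$ we have $\langle w,v\rangle=4\eps(x-f'(0))$, so
$$\ln\frac{\nu_x^w(S_x)}{\nu_x^0(S_x)}=4\eps\,(x-f'(0))-\psi_x(w_0+w)+\psi_x(w_0).$$
By \eqref{eq:local}, the left side has magnitude at most $-\ln(1-\eps/2)<\eps$. But the right side grows by at least $4\eps-2\eps$ when $x$ goes from $0$ to $1$. This contradiction proves \eqref{eq:misfit}.

\smallskip
\noindent\underline{Running out of dimensions}: Let $\sigma=C_2\sqrt{\tau\ell}$ for a large constant $C_2$. By \eqref{eq:local}, there are heavy pairs $(v_0,0)$ and $(v_1,1)$ within $r(0)$ of $\bar v$. The two points are distinct because $f$ separates them. Hence $1\le|v_1-v_0|\le\sigma$.

Take the $\alpha_j$ of Fact \ref{fact:rec} for this $\sigma$, and let $U_j=\max(\sigma,\eps\sigma^2\alpha_j)$. The $U_j$ are nondecreasing and $\alpha_j=U_1\cdots U_{j-1}$. Assume for contradiction that $\eps\sigma\alpha_D<\sqrt L$.

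Suppose that, for some $1\le j\le D$, we have affinely independent points $v_0,\dots,v_j$ from heavy pairs. Suppose also that the differences $d_i=v_i-v_0$ satisfy $|d_1|\le U_1$ and $|d_i|\le U_{i-1}$ for $i\ge2$. This holds for $j=1$.

The Gram determinant of $d_1,\dots,d_j$ is a positive integer. In their span, the $i$-th dual basis vector has norm equal to the volume spanned by the other $d_{i'}$ divided by the volume spanned by all of them. This is at most $\prod_{i'\ne i}|d_{i'}|\le\alpha_j$. Since each $f(v_i)-f(v_0)$ is $0$ or $1$, some affine $f'$ agrees with $f$ on $v_0,\dots,v_j$ and has $|\nabla f'|\le D\alpha_j$.

Let $w=4\eps\nabla f'$. Our assumption gives $|w|\le4D\sqrt L/\sigma\le T$ for large $C_2$. So \eqref{eq:misfit} supplies a point $v_{j+1}$, from a heavy pair, at which $f'\ne f$. It must lie outside the affine hull of $v_0,\dots,v_j$. Moreover, for large $C_2$,
$$|v_{j+1}-v_0|\le2r(w)\le2C_1\big(\sqrt{\tau\ell}+4D\eps\tau\alpha_j\big)\le U_j .$$

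The induction therefore continues through $j=D$, where it produces $D+2$ affinely independent points in $\R^D$. This is impossible, so $\eps\sigma\alpha_D\ge\sqrt L$. By Fact \ref{fact:rec}, $\sigma_*\le\sigma=4C_2k\sqrt{\ell/(\gamma L)}$, which is the theorem.
\end{proof}

When $\eps$ is constant and $n$ is large, the minimum in $\sigma_*$ is attained at $j=1$. The two theorems then match.

\begin{coro}\label{cor:count}
Fix $D\ge1$, $\eps\in(0,1]$ and $\gamma\in(0,1/2)$. For any target expected error between $5/\eps$ and $n^{1/2-\gamma}$, the optimal number of messages for $\eps$-differentially private counting with $D+1$ letters is $\Theta\big((\log n)^{2^{D-1}/(2^D-1)}\big)$. This holds with or without the requirements of symmetry and robustness.
\end{coro}

\section{Conclusion and Open Questions}

An extra letter helps security and privacy in different ways. For a relaxed aggregator, it lowers the exponent of the modulus from $1/D$ to $1/(D+1)$. For private counting, it at least halves the amount by which the exponent of $\log n$ exceeds $1/2$.

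Our bounds leave three gaps. When $m$ is superpolynomial in $n/\eps q$, Theorems \ref{thm:agg-up} and \ref{thm:agg-low} differ by a $\log m$ term under the square root. When users run different randomizers, Theorem \ref{thm:agg-low} loses its dependence on $n$, and we do not know whether asymmetry really helps. Finally, the bounds for counting differ by a factor $O(\log(e/\eps))$, and the lower bound does not cover $\eps<n^{-c}$.

\appendix

\section{Deferred Proofs for Section \ref{sec:agg}}

\subsection{Slopes of Gaussian Sums}\label{app:slope}

\begin{proof}[Proof of Claim \ref{clm:slope}]
Let $r=|b|^2/s$ and $\vartheta(\alpha)=\sum_{j\in\Z}e^{-r(j+\alpha)^2/2}$. Splitting $\Lambda$ into cosets of $\Z b$ writes $\alpha\mapsto\exp F_s(u+\alpha b)$ as a positive combination of translates of $\vartheta$. So it suffices to bound $|\vartheta'/\vartheta|$.

Let $Y\in\alpha+\Z$ have mass proportional to $e^{-rY^2/2}$. Then $\vartheta'(\alpha)/\vartheta(\alpha)=-r\,\E Y$. Shifting the index by one shows that $\E\,e^{\pm rY-r/2}=1$. By Jensen's inequality $|\E Y|\le1/2$, which gives the first bound.

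For the second, let $r\le1$ and $z=e^{-2\pi^2/r}\le e^{-19}$. By Poisson summation, $\vartheta(\alpha)$ is proportional to $1+2\sum_{j\ge1}z^{j^2}\cos(2\pi j\alpha)$. Hence
$$\left|\frac{\vartheta'}{\vartheta}\right|\le\frac{4\pi\sum_{j\ge1}jz^{j^2}}{1-2\sum_{j\ge1}z^{j^2}}\le13z\le e^{-1/r},$$
as required.
\end{proof}

\subsection{The Uncertainty Principle}\label{app:spread}

We use the classical technique of smoothing by a band-limited kernel, followed by a special case of the two-constants theorem.

\begin{fact}[{\cite[Section 4.3]{Ran95}}]\label{fact:two}
There is an absolute constant $\omega>0$ with the following property. If $\Phi$ is entire, $|\Phi|\le M$ on the disc of radius $2$ about $0$, and $|\Phi|\le\delta M$ on $[-2,2]$ for some $\delta\le1$, then $|\Phi(\mathrm i)|\le\delta^\omega M$.
\end{fact}

Here $\omega$ is the harmonic measure of the diameter in the upper half-disc, seen from $\mathrm i$.

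\begin{proof}[Proof of Claim \ref{clm:spread}]
\underline{A Lipschitz test}: Let $r=m^{1/D}/6$ and $f_x(u)=\min(1,\mathrm{dist}(u,A_x)/r)$, with $f_x=1$ if $A_x$ is empty. Fix $v\in\Z^D$. The number of lattice points at distance less than $r$ from $v$ is $1$ if $r\le1$, and at most $(3r)^D$ otherwise. In both cases it is at most $m/2$. The $A_x$ are disjoint, so $\frac1m\sum_xf_x(v)\ge1/2$.

On the other hand, $\frac1m\sum_x\E_{\mu_x}f_x\le1/4$. We can therefore fix an $x$ with
$$\E_{\mu_0}f_x-\E_{\mu_x}f_x\ge1/4 .$$

\noindent\underline{Smoothing}: Fix a random vector $Z\in\R^D$ that has a density, has $\E|Z|<\infty$, and has its characteristic function supported in the unit ball. For instance, take the density proportional to $|\hat\chi|^2$, where $\chi$ is a smooth bump supported in the ball of radius $1/2$. Let
$$\beta=32\,\E|Z|/r=O(m^{-1/D}),\qquad M=\max_{x'}\ \max_{|w|\le2\beta}\ \E_{\mu_{x'}}e^{\langle w,X-\bar v\rangle}\ge1 .$$
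Our goal is to show that $\ln M=\Omega(\ln(1/\delta))$.

Let $\pi_0,\pi_x$ be the densities of $X+Z/\beta$, where $Z$ is independent of $X$ and $X\sim\mu_0$ or $X\sim\mu_x$. Adding $Z/\beta$ changes the expectation of $f_x$ by at most $1/32$. Hence $\int|\pi_0-\pi_x|\ge3/8$.

Under either law, each coordinate satisfies $\E|X_j-\bar v_j|\le2M/\beta$. By Markov's inequality, both densities put mass at most $1/16$ outside a ball of radius $O(M/\beta)$ about $\bar v$. The integral of $|\pi_0-\pi_x|$ over that ball is then at least $1/4$.

Let $\Delta$ be the largest gap between the characteristic functions of $\mu_0$ and $\mu_x$ on $|\theta|\le\beta$. Fourier inversion gives $|\pi_0-\pi_x|=O(\beta^D\Delta)$ everywhere. Comparing with the integral yields
$$\Delta=\Omega(M^{-D}).$$

\noindent\underline{From real to imaginary arguments}: Take a $\theta$ that attains $\Delta$, and define the entire function
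$$\Phi(z)=\E_{\mu_0}e^{z\langle\theta,X-\bar v\rangle}-\E_{\mu_x}e^{z\langle\theta,X-\bar v\rangle}.$$
We have $|\Phi|\le2M$ for $|z|\le2$. On $[-2,2]$ the two expectations are within a factor $e^{2\delta}$, so $|\Phi|\le2\delta M$ there. Fact \ref{fact:two} gives $\Delta=|\Phi(\mathrm i)|\le2M\delta^\omega$. Therefore $M^{D+1}=\Omega(\delta^{-\omega})$, which proves the claim for small $\delta$.
\end{proof}

\section{Deferred Proof for Section \ref{sec:count}}\label{app:affine}

\begin{proof}[Proof of Claim \ref{clm:affine}]
Suppose no user has such a function. We will find a way to change the true count that the analyzer cannot detect.

\smallskip
\noindent\underline{A short integer relation}: Fix a user. Among the vectors $(v,1)\in\Z^{D+1}$ of the user's heavy pairs, choose a basis of their span. Some affine function fits the chosen pairs, and by assumption it fails on another heavy pair. Express that pair's vector in the basis and clear denominators by Cramer's rule. This gives integers $\kappa_{v,x}$ with
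$$\sum\kappa_{v,x}=0,\qquad\sum\kappa_{v,x}\,v=0,\qquad r:=\sum\kappa_{v,x}\,x\ne0 .$$
They are supported on at most $D+2$ heavy pairs and have magnitude at most $(D+1)!\,k^{D+1}$.

There are $(2k)^{O(1)}$ possible vectors $\kappa$. For small $c$, this number and $\|\kappa\|_1$ are both at most $n^{\gamma/4}$. So at least $n^{1-\gamma/4}$ users share the same $\kappa$. Let $S$ be its support, and note that $2\le|S|\le D+2$.

\smallskip
\noindent\underline{An invisible shift}: Draw all inputs independently and uniformly. For a user who shares $\kappa$, each element of $S$ occurs as the pair (histogram, input) with probability at least $n^{-\gamma}/2$. We may therefore generate that pair in two branches. With probability $n^{-\gamma}$ it is uniform on $S$, and otherwise it comes from a residual distribution.

Condition on which users take the first branch, and on the pairs of all other users. With probability $1-o(1)$, the first branch has $N\ge n^{1-5\gamma/4}/2$ users. The vector $Y\in\Z^S$ that counts their pairs is uniform multinomial.

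Translating $Y$ by a difference of two unit vectors changes its law by $O(N^{-1/2})$ in statistical distance. To see this, condition on the other cells. The two cells then have a fixed total $N'$, and we are shifting $\mathrm{Bin}(N',1/2)$ by one. This costs $O((N'+1)^{-1/2})$, where $N'\sim\mathrm{Bin}(N,2/|S|)$.

Let $j=\lceil10n^{1/2-\gamma}\rceil$. The entries of $\kappa$ sum to zero, so the triangle inequality bounds the statistical distance between $Y$ and $Y+j\kappa$ by
$$O\big(j\,\|\kappa\|_1N^{-1/2}\big)=O(n^{-\gamma/8}).$$

Adding $j\kappa$ preserves the sum of the histograms and changes the true count by $jr$. So the analyzer's signed error $E$ is within statistical distance $o(1)$ of $E-jr$. By Markov's inequality, $|E|<j/2$ with probability at least $4/5$. Then $|E-jr|<j/2$ with probability at least $4/5-o(1)$. These two events are disjoint because $|r|\ge1$, which is a contradiction.
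\end{proof}

\end{document}
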